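# Hidden convexity of technologies with convex indirect sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct and indirect input and output sets of a convex technology are convex. This property survives when the inputs and the outputs of a convex model are each divided by a positive variable of the model, and it passes to limits of the resulting ratio sets. We ask whether it can arise in any other way. Among closed subsets of a product of two locally convex spaces, we characterize the limits of ratio sets by projective convexity and a family of cyclic inequalities. We then consider technologies with $n$ inputs and $m$ outputs which satisfy the usual axioms other than convexity and have convex direct and indirect sets. All of them are such limits if $n=1$ or $m=1$. If $n,m\ge2$, the limits form a nowhere dense subclass, which cannot be recognized by cycles of bounded length.

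*Keywords:* indirect output sets, projective convexity, linear-fractional maps, cyclic inequalities.
*Mathematics Subject Classifications:* 52A30, 49N15, 91B38.

## 1 Introduction

Let $X$ and $Y$ be nontrivial separated real locally convex spaces with topological duals $X^*$ and $Y^*$. We write $\mathbb R_+:=[0,\infty[$ and $\mathbb P:=]0,\infty[$. The segment joining $x$ and $x'$ is $[x,x']$, and $[f\le t]$, $[f<t]$, etc. are level sets of a function $f$. Vectors of $\mathbb R^n$ are ordered componentwise.

We regard $T\subset X\times Y$ as a relation. The image of $C\subset X$ is $T(C)$, and the inverse image of $D\subset Y$ is $T^{-1}(D)$. The *direct* sets of $T$ are $P(x):=T(\{x\})$ and $L(y):=T^{-1}(\{y\})$. Its *indirect* sets are

$$\overline P(x^*):=T([x^*\le1]),\qquad \overline L(y^*):=T^{-1}([y^*\ge1])\qquad(x^*\in X^*,\ y^*\in Y^*).$$

A *technology* is a set $T\subset\mathbb R^n_+\times\mathbb R^m_+$ such that:

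(A1) $T$ is closed;

(A2) if $(x,y)\in T$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in T$;

(A3) $(0,y)\in T$ only for $y=0$;

(A4) $(0,0)\in T$.

Limits of sets are taken in the Painlevé–Kuratowski sense. A point belongs to $\limsup S_j$ (resp. $\liminf S_j$) if each of its neighborhoods meets $S_j$ frequently (resp. eventually), and $S_j\to T$ if both sets equal $T$. In finite dimensions this convergence is metrizable on the nonempty closed sets [12, Ch. 4].

Zălinescu [15, Lemma 1(a)] showed that a convex $T$ has convex indirect sets, and used this to derive the indirect duality formulas of Färe and Primont [6]. The converse fails for a simple reason. Call

$$\{(x/\alpha,\ y/\beta)\mid(x,\alpha,y,\beta)\in K\},\qquad K\subset X\times\mathbb P\times Y\times\mathbb P\ \text{ convex},\tag{1}$$

a *ratio set*. For instance, $K$ may be a convex growth model in which $\alpha$ and $\beta$ are the populations at two dates, so that (1) is the same model in per capita terms. Ratio sets need not be convex, but they and their limits have convex direct and indirect sets. This suggests the following question.

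*Is every technology with convex direct and indirect sets a limit of ratio sets?*

In Section 3 we characterize the closed subsets of $X\times Y$ which are limits of ratio sets (Proposition 3). The answer to the question is yes if $n=1$ or $m=1$ (Corollary 2). In Section 4 we show that it is no whenever $n,m\ge2$. In that case the failure cannot always be detected on a bounded number of points (Proposition 4), and it occurs on an open dense set of these technologies (Proposition 5). Section 5 gives a situation in which convexity itself is forced.

## 2 Projectively convex sets and ratio sets

For $z=(x,y)$ and $z'=(x',y')$ put $x(s):=(1-s)x+sx'$ and $y(t):=(1-t)y+ty'$. The *trace* of $T$ between $z,z'\in T$ is

$$R_T(z,z'):=\{(s,t)\in[0,1]^2\mid(x(s),y(t))\in T\}.$$

We say that $T$ is *P-convex* if $T(C)$ and $T^{-1}(D)$ are convex for all convex $C\subset X$ and $D\subset Y$. Equivalently, both coordinate projections of every trace equal $[0,1]$. Convex sets are P-convex. P-convexity is preserved by composing relations and by intersecting with a product $C\times D$ of convex sets.

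A pair $(a,b)$ of continuous affine functions, on $X$ and $Y$ respectively, is *admissible* for $T$ if

$$a(x)>0\quad\text{or}\quad b(y)<0\qquad\forall(x,y)\in T.$$

We set $Q(a,b):=[a<0]\times[b>0]$.

For closed sets, P-convexity is the two-factor case of the projective convexity of Hackman and Passy [8]. Separation by products of half-spaces is due to them; see [7] for the resulting duality theory. We claim no novelty for the next statement, and prove it because we need it in locally convex spaces.

**Proposition 1** *For a closed set $T\subset X\times Y$ the following are equivalent:*

(a) *$T$ is P-convex;*

(b) *all the sets $L(y)$ are convex, and $L(y(t))\cap[x,x']\neq\emptyset$ for all $z,z'\in T$ and $t\in[0,1]$;*

(c) *all the traces of $T$ are connected.*

*In this case the complement of $T$ is the union of the sets $Q(a,b)$ with $(a,b)$ admissible.*

PROOF. Clearly (a) implies (b). Under (b), a trace is compact and its section at each height $t$ is a nonempty interval. A partition of the trace into two nonempty compact sets would therefore project onto such a partition of $[0,1]$. Hence (c) holds. Since every trace contains $(0,0)$ and $(1,1)$, (c) implies (a).

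Let $T$ be P-convex and $z\notin T$. Take an open convex neighborhood $U\times V$ of $z$ which misses $T$. The convex set $T^{-1}(V)$ misses $U$, so some continuous affine $a$ is negative on $U$ and nonnegative on $T^{-1}(V)$. Then the convex set $T([a<0])$ misses $V$, so some continuous affine $b$ is positive on $V$ and nonpositive on $T([a<0])$. (Use a constant function when the set to be separated is empty.) For small $\varepsilon>0$ the pair $(a+\varepsilon,b-\varepsilon)$ is admissible and $z\in Q(a+\varepsilon,b-\varepsilon)$. The other inclusion is obvious. ■

**Corollary 1** *A technology is P-convex if and only if all the sets $L(y)$ and $\overline P(x^*)$ are convex. In this case all its direct and indirect sets are convex.*

PROOF. Only sufficiency needs proof. Suppose that $L(y(t))$ misses $[x,x']$ for some $z,z'\in T$. By (A2) it also misses $\operatorname{conv}\{0,x,x'\}$. By strict separation, some $x^*$ is at most $1$ on this triangle and greater than $1$ on $L(y(t))$. Then $\overline P(x^*)$ contains $y$ and $y'$ but not $y(t)$, a contradiction. So Proposition 1(b) holds. ■

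Our question thus concerns exactly the P-convex technologies.

For $F\subset X\times Y$ and $\lambda\colon F\to\mathbb P$, let $H(F,\lambda)$ be the set of all points

$$\Big(\sum_k t_kx_k,\ \frac{\sum_k t_k\lambda(z_k)y_k}{\sum_k t_k\lambda(z_k)}\Big),\qquad z_k=(x_k,y_k)\in F,\quad t_k\ge0,\quad\sum_k t_k=1,\tag{2}$$

the sums being finite. This is a ratio set containing $F$: take for $K$ the convex hull of the points $(x,1,\lambda(z)y,\lambda(z))$ with $z\in F$.

Conversely, the set $S$ in (1) does not change if $K$ is replaced by the convex cone $\mathbb PK$. Each $z\in S$ then has a *weight* $\lambda(z)>0$ with $(x,1,\lambda(z)y,\lambda(z))\in\mathbb PK$, and $S=H(S,\lambda)$. In particular $S$ contains the arc

$$(x(s),y(t)),\qquad t=\frac{s\lambda(z')}{(1-s)\lambda(z)+s\lambda(z')},\quad s\in[0,1],\tag{3}$$

for all $z,z'\in S$. Hence ratio sets are P-convex.

Composing the cones $\mathbb PK$ shows that a composition of ratio sets is a ratio set. Consequently the ratio sets are precisely the finite compositions of convex relations, perspective maps $(x,\alpha)\mapsto x/\alpha$, and inverses of perspective maps.

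## 3 Duality relations involving ratio sets

Let $z,z'\in T$. A *link* from $z$ to $z'$ is an admissible pair $(a,b)$ with $b(y)>0$ and $a(x')<0$. Admissibility gives $a(x)>0$ and $b(y')<0$. Therefore the *gain* of the link,

$$\gamma:=\frac{b(y)\,a(x')}{a(x)\,b(y')},\tag{4}$$

is a positive number. Note also that $(x',y)\notin T$.

A *chain* of length $N\ge0$ consists of points $z_0,\dots,z_N\in T$ and a link from each point to the next. Its gain is the product of the gains of its links, and equals $1$ if $N=0$. It is a *cycle* if $z_N=z_0$.

**Lemma 1** *Let $(a,b)$ be admissible for $F$ and let $\lambda\colon F\to\mathbb P$. Then $H(F,\lambda)$ misses $Q(a,b)$ if and only if*

$$\lambda(z')\ge\gamma\,\lambda(z)\tag{5}$$

*whenever $(a,b)$ is a link of gain $\gamma$ from $z\in F$ to $z'\in F$.*

PROOF. The point (2) lies in $Q(a,b)$ exactly when

$$\sum_k t_ka(x_k)<0<\sum_k t_k\lambda(z_k)b(y_k).\tag{6}$$

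If (5) fails, choose $t,t'>0$ with $t+t'=1$ and

$$\frac{a(x)}{|a(x')|}<\frac{t'}{t}<\frac{\lambda(z)b(y)}{\lambda(z')|b(y')|}.$$

Then (6) holds for the points $z,z'$ with coefficients $t,t'$.

Conversely, assume (5) and take finitely many $z_k\in F$. The index sets $I:=\{k\mid b(y_k)>0\}$ and $J:=\{k\mid a(x_k)<0\}$ are disjoint, and $r_k:=\lambda(z_k)b(y_k)/a(x_k)$ is positive on $I\cup J$. By (5), $r_k\le r_l$ for $k\in I$ and $l\in J$. Choose $\mu>0$ with $r_k\le\mu$ on $I$ and $r_k\ge\mu$ on $J$. Then $\lambda(z_k)b(y_k)\le\mu a(x_k)$ for $k\in I\cup J$. The same inequality holds for the other indices, since there $b(y_k)\le0\le a(x_k)$. This excludes (6). ■

We first determine how widely the weights must vary in an exact representation. The idea of building a potential as a supremum over chains is Rockafellar's [11]; compare also Afriat [1].

**Proposition 2** *Let $T\subset X\times Y$ be nonempty, closed and P-convex. Then*

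$$\inf\{\Lambda\ge1\mid T=H(T,\lambda)\text{ for some }\lambda\colon T\to[1,\Lambda]\}=\sup\{\text{gains of chains in }T\},$$

*where $\inf\emptyset:=\infty$. The infimum is attained when it is finite. In particular, $T$ is convex if and only if no link has gain greater than $1$.*

PROOF. If $T=H(T,\lambda)$ with $1\le\lambda\le\Lambda$, Lemma 1 bounds the gain of any chain by $\lambda(z_N)/\lambda(z_0)\le\Lambda$.

Conversely, suppose that the supremum $\Gamma$ is finite. Let $\lambda(z)\in[1,\Gamma]$ be the supremum of the gains of the chains ending at $z$. Then (5) holds for every link. So $H(T,\lambda)$ misses $Q(a,b)$ for every admissible pair, and it equals $T$ by Proposition 1. For the last assertion note that $H(T,1)=\operatorname{conv}T$. ■

Bounds on the weights may be lost in a limit, but the inequalities for cycles persist.

**Lemma 2** *Let $F\subset T$ be finite and let $(S_j)$ be a net of ratio sets with $\limsup S_j\subset T$. Assume that for each $z\in F$ there are $z^j\in S_j$ with $z^j\to z$. Then every cycle of $T$ with points in $F$ has gain at most $1$.*

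PROOF. Write $S_j=H(S_j,\lambda_j)$, and let $(a,b)$ be a link of the cycle, from $z$ to $z'$. Eventually the four factors in (4) have the same signs at $z^j,z'^j$ as at $z,z'$.

Eventually, too, the arc $H(\{z^j,z'^j\},\lambda_j)\subset S_j$ misses $Q(a,b)$. Otherwise, along a subnet, there would be points $(x^j(s_j),y^j(t_j))\in S_j\cap Q(a,b)$ with $(s_j,t_j)$ convergent in $[0,1]^2$. Their limit would be a point of $T$ at which $a\le0\le b$, contrary to admissibility.

By Lemma 1, $\lambda_j(z'^j)/\lambda_j(z^j)$ is therefore eventually at least the quotient (4) evaluated at $z^j,z'^j$. When these inequalities are multiplied around the cycle, the weights cancel. It remains to pass to the limit. ■

For $N\ge1$ consider the following conditions on $T$.

(C$_N$) Every cycle of length at most $N$ has gain at most $1$.

(R$_N$) For every $F\subset T$ with at most $N$ points and every neighborhood $W$ of $0$ in $X\times Y$, there is a ratio set $S$ with $F\subset S\subset T+W$.

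**Proposition 3** *Let $T\subset X\times Y$ be nonempty and closed.*

(a) *If $T$ is P-convex, then* (C$_N$) *and* (R$_N$) *are equivalent for each $N$.*

(b) *$T$ is the limit of a net of ratio sets if and only if it is P-convex and satisfies* (C$_N$) *for all $N$. In finite dimensions the net can be taken to be a sequence.*

PROOF. (a) We have $\bigcap_W\operatorname{cl}(T+W)=T$. So (R$_N$) implies (C$_N$) by Lemma 2, applied to a net indexed by $W$.

Assume (C$_N$), and fix $F$ and an open $W$. The set

$$Z:=\big(\operatorname{conv}\mathrm{Pr}_X(F)\times\operatorname{conv}\mathrm{Pr}_Y(F)\big)\setminus(T+W)$$

is compact and misses $T$. By Proposition 1 it is covered by the sets $Q(a,b)$ of a finite family $\mathcal A$ of admissible pairs.

Consider only chains with points in $F$ and links in $\mathcal A$. Such a chain of length at least $N$ contains a cycle of length between $1$ and $N$, and deleting this cycle does not decrease the gain. Hence the supremum $\lambda(z)$ of the gains of these chains ending at $z\in F$ is finite. It satisfies (5) for all links in $\mathcal A$. By Lemma 1, $H(F,\lambda)$ misses $Z$. Since it lies in the product of the two convex hulls, it is contained in $T+W$.

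(b) Suppose that ratio sets $S_j$ converge to $T$, and let $F\subset T$ be finite. After passing to a subnet we can choose $z^j\in S_j$ with $z^j\to z$ for each $z\in F$. Lemma 2 then gives all the conditions (C$_N$). For $F=\{z,z'\}$ and $t\in[0,1]$, (3) provides $s_j\in[0,1]$ with $(x^j(s_j),y^j(t))\in S_j$. Any cluster point $s$ of $(s_j)$ satisfies $(s,t)\in R_T(z,z')$. The roles of $s$ and $t$ can be exchanged, so $T$ is P-convex.

Conversely, (a) provides ratio sets $S_{F,W}$ with $F\subset S_{F,W}\subset T+W$. They converge to $T$ as $F$ increases and $W$ decreases. In finite dimensions use the initial segments of a dense sequence in $T$ and balls of radius $1/k$. ■

**Corollary 2** *Let $T$ be nonempty, closed and P-convex. If the sets $P(x)$ are totally ordered by inclusion, then $T$ is a limit of ratio sets. This applies to every P-convex technology with $n=1$ or $m=1$.*

PROOF. A link from $z$ to $z'$ gives $y\in P(x)\setminus P(x')$, whence $P(x')\subsetneq P(x)$. So there are no cycles of positive length. If $n=1$ or $m=1$, the sets $P(x)$ are totally ordered by (A2). ■

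## 4 Technologies with several inputs and several outputs

To a nonempty compact set $S\subset\mathbb R^n_+\times\mathbb R^m_+$ we associate

$$S':=\{(x,y)\mid\exists(\bar x,\bar y)\in S:\ x\ge\bar x,\ 0\le y\le\bar y\},\qquad\widehat S:=S'\cup(\mathbb R^n_+\times\{0\}).$$

The map $S\mapsto\widehat S$ does not increase Hausdorff distances. Indeed, if $(\bar x,\bar y)$ is moved to $(\tilde x,\tilde y)$, then $(x,y)$ can be moved to $(\max(x,\tilde x),\min(y,\tilde y))$.

This shows that, when $T$ is a technology, the approximating ratio sets in Proposition 3(b) can be taken to be technologies. Include $(0,0)$ in $F$ and replace $S=H(F,\lambda)$ by $\widehat S=S'$, which is a composition of $S$ with two convex relations.

**Lemma 3** *Let $S\subset\mathbb P^n\times\mathbb P^m$ be nonempty, compact and P-convex. Then $\widehat S$ is a P-convex technology. If $(a,b)$ is admissible for $S$, both functions are nondecreasing, and $b(0)<0$, then $(a,b)$ is admissible for $\widehat S$.*

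PROOF. The axioms and the last assertion follow directly from the definition. The set $S'$ is P-convex, being a composition of P-convex relations. Let $C$ and $D$ be convex. Then $\widehat S(C)$ equals $S'(C)$ if the latter is nonempty, and is $\{0\}$ or $\emptyset$ otherwise. Also $\widehat S^{-1}(D)$ equals $\mathbb R^n_+$ if $0\in D$, and $S'^{-1}(D)$ otherwise. ■

In the next construction each step along a polygon has a fixed gain slightly greater than $1$, while the return to the start loses only a polynomial factor. Thus only long cycles have gain greater than $1$.

**Proposition 4** *Let $n,m\ge2$ and $N\ge1$. There is a P-convex technology in $\mathbb R^n_+\times\mathbb R^m_+$ which satisfies* (C$_N$) *and* (R$_N$) *but is not a limit of ratio sets. It can be chosen as a finite union of products of two polyhedra.*

PROOF. a) *Construction.* Set $q:=2^{-1/N}\in[1/2,1[$, and let $\pi$ be the quadratic polynomial with

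$$\pi(0)=1,\qquad\pi(1)=-q,\qquad\pi(-1)=-1/q.$$

It is concave, with vertex in $]-1,1[$. Concavity gives $\pi(d)\le-2$ for $|d|\ge2$. Fix an integer $M\ge3$ such that

$$q^{M-1}\big(2(M-1)^2-1\big)\,|\pi(1-M)|<1.\tag{7}$$

With $c:=(M+1)^2$, put, for $1\le k\le M$,

$$u_k:=\big(k^2,(M+1-k)^2,1,\dots,1\big)\in\mathbb P^n,\qquad v_k:=\big(c-k^2,\,c-(M+1-k)^2,1,\dots,1\big)\in\mathbb P^m.$$

For $\rho\in[0,M+1]$, the polynomial $(k-\rho)^2$ differs by a constant from a convex combination of $k^2$ and $(M+1-k)^2$. Hence there are nonincreasing affine functions $h_i$ on $\mathbb R^n$ and nondecreasing affine functions $g_i$ on $\mathbb R^m$ with

$$h_i(u_k)=1-2(k-i)^2,\qquad g_i(v_k)=\pi(k-i)\qquad(1\le i,k\le M).$$

Let $A:=\operatorname{conv}\{u_1,\dots,u_M\}$ and $B:=\operatorname{conv}\{v_1,\dots,v_M\}$. Evaluation at the points $u_k$ and $v_k$ shows that

$$h_i+h_j\le0\ \text{ on }A\qquad(i\ne j),\tag{8}$$

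$$g_i+qg_{i+1}\le0\ \text{ on }B\qquad(i<M),\tag{9}$$

$$g_i+\rho g_j\le0\ \text{ on }B\qquad(|i-j|\ge2,\ \ 1/2\le\rho\le2).\tag{10}$$

So the sets $A_i:=A\cap[h_i>0]$ are pairwise disjoint, and so are the sets $B_i:=B\cap[g_i>0]$. Define

$$S:=(A\times B)\setminus\bigcup_{i\ne j}(A_i\times B_j),\qquad T:=\widehat S.$$

The set $S$ is compact. Let $C$ be a convex set meeting $A$. If some point of $C\cap A$ lies in no $A_i$, then $S(C)=B$. Otherwise the connected set $C\cap A$ lies in a single $A_i$, and $S(C)=B\cap\bigcap_{j\ne i}[g_j\le0]$. In both cases $S(C)$ is convex. Inverse images are treated in the same way. By Lemma 3, $T$ is a P-convex technology.

For $0\le i\le M$ the sets $A^i:=A\setminus\bigcup_{j\neq i}A_j$ and $B^i:=B\setminus\bigcup_{j\ne i}B_j$ are polytopes. The set $S$ is the union of $A^0\times B$, $A\times B^0$ and the products $A^i\times B^i$. Hence $T$ has the stated form.

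b) *A long cycle.* The points $z_k:=(u_k,v_k)$ belong to $S$. For $i\ne j$ and $0<\varepsilon<1$, the pair $(\varepsilon-h_i,\ g_j-\varepsilon)$ is admissible for $S$. Since $g_j(0)\le g_j(v_i)<0$, it is admissible for $T$ by Lemma 3. It is a link from $z_j$ to $z_i$, and its gain tends to $1/\big(h_i(u_j)g_j(v_i)\big)$ as $\varepsilon\to0$. For $i=j+1$ this limit is $1/q$.

The gain of the cycle $z_1,z_2,\dots,z_M,z_1$ therefore tends to the reciprocal of the left side of (7), which exceeds $1$. By Proposition 3, $T$ is not a limit of ratio sets.

c) *Short cycles.* Let $F$ be the set of points of a cycle of $T$ of length between $1$ and $N$. Every $z=(x,y)\in F$ has $y\ne0$, because $(x',y)\notin T$ for the next point $z'$. So we can choose $(\bar x,\bar y)\in S$ with $\bar x\le x$ and $\bar y\ge y$.

Let $I=\{i_1<\dots<i_r\}$ be the set of indices $i$ such that $B_i$ contains one of the points $\bar y$. Then $r\le N$. Put $\omega_{i_l}:=q^l$, and $\omega_j:=2$ for $j\notin I$. We claim that

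$$\omega_jg_j\le-\omega_ig_i\ \text{ on }B_i\qquad(i\in I,\ j\ne i).\tag{11}$$

If $j\in I$ and $|i-j|=1$, this is (9). If $j\in I$ and $|i-j|\ge2$, it follows from (10), because $q^N=1/2$. If $j\notin I$, then (9) and (10) give $g_j\le-g_i/2$ on $B_i$, which suffices because $\omega_i\le1$.

For $\varepsilon>0$ set

$$\varphi:=\varepsilon+\max(0,h_1,\dots,h_M),\qquad\psi:=\varepsilon+\max(0,\omega_1g_1,\dots,\omega_Mg_M),\qquad\lambda_\varepsilon(z):=\frac{\varphi(\bar x)}{\psi(\bar y)}.$$

Fix $z\in F$ and $i\ne j$. Both numbers

$$\frac{h_i(\bar x)-\varepsilon}{\varphi(\bar x)},\qquad\frac{\omega_jg_j(\bar y)-\varepsilon}{\psi(\bar y)}$$

are at most $1$. By (8), the first is at most $-1$ if $\bar x\notin A_i$. By (11), the second is at most $-1$ if $\bar y\notin B_j$. One of these cases occurs, since $(\bar x,\bar y)\in S$. So the sum of the two numbers is nonpositive, that is,

$$h_i(\bar x)-\varepsilon+\lambda_\varepsilon(z)\big(\omega_jg_j(\bar y)-\varepsilon\big)\le0.\tag{12}$$

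Take $(\xi,\eta)\in H(F,\lambda_\varepsilon)$. Form $(\bar\xi,\bar\eta)\in A\times B$ as in (2), with the same coefficients and weights, from the points $(\bar x,\bar y)$. Then $\xi\ge\bar\xi$ and $0\le\eta\le\bar\eta$. Averaging (12) gives

$$\min\{h_i(\bar\xi),\ \omega_jg_j(\bar\eta)\}\le\varepsilon\qquad(i\ne j).$$

As $\varepsilon\to0$, every cluster point of such points $(\bar\xi,\bar\eta)$ therefore lies in $S$. Since $A\times B$ is compact, it follows that $\limsup_{\varepsilon\to0}H(F,\lambda_\varepsilon)\subset T$. By Lemma 2 the cycle has gain at most $1$. This proves (C$_N$), and (R$_N$) follows from Proposition 3(a). ■

**Proposition 5** *Let $n,m\ge2$. In the space of P-convex technologies in $\mathbb R^n_+\times\mathbb R^m_+$, those violating* (C$_2$) *are dense. Consequently the limits of ratio sets form a closed nowhere dense subset of this space.*

PROOF. Closedness follows from metrizability by a diagonal argument.

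Let $T$ be a P-convex technology. The sets $S_0:=T\cap[0,r]^{n+m}$ are compact and P-convex, and $\widehat{S_0}\to T$ as $r\to\infty$. So it suffices to approximate a fixed $S_0$, in Hausdorff distance, by compact P-convex sets $S\subset\mathbb P^n\times\mathbb P^m$ such that $\widehat S$ violates (C$_2$).

Let $U$ and $V$ be the closed Euclidean balls of radius $\varepsilon$ about $0$ in $\mathbb R^n$ and $\mathbb R^m$. Put $S_1:=S_0+2\varepsilon(1,\dots,1)$. Its projection $E$ on $\mathbb R^m$ is compact and convex. Choose a smooth strictly convex body $B$ with $E\subset\operatorname{int}B$ and $B\subset E+\frac12V$. Then

$$S_2:=\big(S_1+(U\times V)\big)\cap(\mathbb R^n\times B)\subset\mathbb P^n\times\mathbb P^m$$

is compact. It is P-convex, because adding $U\times V$ amounts to composing with two convex relations.

Let $v$ maximize the sum of the coordinates on $B$, and take $(x_0,y_0)\in S_1$ with $v\in y_0+\frac12V$. Choose distinct boundary points $v_1,v_2$ of $B$, so close to $v$ that they lie in the interior of $y_0+V$ and their outer normals have positive coordinates. By strict convexity there are nondecreasing affine functions $g_1,g_2$ such that the caps $B_j:=B\cap[g_j>0]$ contain $v_j$, are disjoint, miss $E$, and lie in $y_0+V$.

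Put $u_j:=x_0+\varepsilon e_j$, where $e_1,e_2$ are the first two unit vectors. Then $\{u_j\}\times B_j\subset S_2$. Define

$$S:=S_2\setminus\bigcup_{j=1,2}\big((\mathbb R^n\setminus\{u_j\})\times[g_j>0]\big).$$

This set is compact and $S_1\subset S\subset S_2$, so it tends to $S_0$ as $\varepsilon\to0$. Its input set at $y\in B_j$ is $\{u_j\}$, and its other input sets are those of $S_2$. For convex $C$ the set

$$S(C)=S_2(C)\cap\bigcap_{j:\ u_j\notin C}[g_j\le0]$$

is convex. Thus $S$ is P-convex by Proposition 1(b).

For $\delta>0$ put $a_j(x):=\langle x-u_j,e_j\rangle+\delta$ and $b_j:=g_j-\delta$. These pairs are admissible for $S$. Since $g_j\le0$ on $E$, we have $b_j(0)<0$, so they are admissible for $\widehat S$ by Lemma 3. For small $\delta$, $(a_1,b_1)$ is a link from $(u_1,v_1)$ to $(u_2,v_2)$, with gain

$$\frac{(g_1(v_1)-\delta)(\varepsilon-\delta)}{\delta\,(\delta-g_1(v_2))}.$$

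This tends to $\infty$ as $\delta\to0$. The same holds for the link $(a_2,b_2)$ in the opposite direction. Hence $\widehat S$ violates (C$_2$). ■

## 5 Another converse result

For two technologies operated side by side, P-convexity forces convexity itself, apart from a degenerate case.

**Proposition 6** *For $i=1,2$ let $T_i$ be a closed subset of a product $X_i\times Y_i$ of separated locally convex spaces. Assume that neither $T_i$ has the form $C\times D$ with $C\subset X_i$ and $D\subset Y_i$. Then*

$$T:=\{((x_1,x_2),(y_1,y_2))\mid(x_1,y_1)\in T_1,\ (x_2,y_2)\in T_2\}$$

*is P-convex if and only if $T_1$ and $T_2$ are convex.*

PROOF. Sufficiency is clear. Let $T$ be P-convex. Its traces are the intersections of a trace of $T_1$ with a trace of $T_2$. Both $T_i$ are nonempty, so both are P-convex. For $z,z'\in T_i$ the set

$$I_i(z,z'):=\{t\mid(1/2,t)\in R_{T_i}(z,z')\}$$

is a nonempty compact interval, and $I_i(z',z)=1-I_i(z,z')$. Every interval $I_1$ meets every interval $I_2$.

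Suppose that $T_1$ is not convex. Being closed, it is not midpoint convex. So, for some $\delta>0$, one interval $I_1$ lies in $[0,\frac12-\delta]$ and its reflection lies in $[\frac12+\delta,1]$. It follows that

$$[\tfrac12-\delta,\tfrac12+\delta]\subset I_2(z,z')\qquad\forall z,z'\in T_2.\tag{13}$$

In particular $T_2$ is convex.

Since $T_2$ is not a product, there are $z,z'\in T_2$ with $(x,y')\notin T_2$. The function $f(s):=\max\{t\mid(s,t)\in R_{T_2}(z,z')\}$ is concave and upper semicontinuous on $[0,1]$, hence continuous, and $f(0)<1=f(1)$. Therefore $f'(s)$ exists and is positive at some $s\in]0,1[$. Applying (13) to the two points of $T_2$ with parameters $(s\pm h,f(s\pm h))$ gives

$$f(s)\ge\tfrac12\big(f(s-h)+f(s+h)\big)+\delta\big(f(s+h)-f(s-h)\big).$$

Subtract $f(s)$, divide by $h$ and let $h\downarrow0$. We obtain $0\ge2\delta f'(s)$, a contradiction. So $T_1$ is convex, and by symmetry so is $T_2$. ■

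**Example 1** The technology $\{(x,y)\in\mathbb R_+\times\mathbb R_+\mid y\le x^2\}$ is P-convex, and by Corollary 2 it is a limit of ratio sets. Two copies side by side have convex direct sets. However, their indirect set $\overline P((1,1))=\{y\ge0\mid\sqrt{y_1}+\sqrt{y_2}\le1\}$ is not convex.

## 6 Connections with results in the economics literature

The gains (4) can be expressed through the indirect revenue function $IR(w,p):=\sup\{py\mid y\in\overline P(w)\}$ of [6] and [15]. For $r>IR(w,p)$ the pair $a(x):=wx-1$, $b(y):=py-r$ is admissible. A link goes from a plan earning more than $r$ to a plan costing less than $1$, and its gain is

$$\frac{py-r}{wx-1}\ \Big/\ \frac{r-py'}{1-wx'}.$$

This compares the revenue gained per unit of extra cost with the revenue lost per unit of cost saved. A gain greater than $1$ is thus an instance of increasing returns. For a P-convex technology, convexity means that no such instance occurs (Proposition 2). Being a limit of ratio sets means that increasing returns never accumulate around a cycle (Proposition 3).

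For a single output, Corollary 2 is close to the classical approximation of convex preferences by preferences with concave utility functions; see Kannai [9]. Propositions 4 and 5 show that approximation by ratio sets breaks down as soon as there are two inputs and two outputs. In particular, the class of projectively convex sets of [8] and [7] is strictly larger than the closure of the ratio sets, even under (A1)–(A4). The technologies in Proposition 4 are finite unions of convex pairs, the type of model used in [2]. Our counterexamples are not smooth, and we do not treat the question restricted to smooth frontiers.

The cycle conditions resemble those of revealed preference theory. There, cycles of length two suffice for two goods (Rose [13]), while no bound on the length suffices for three (Shafer [14]). Rockafellar's theorem [11] and its quasiconvex version by De Pascale and Pegon [5] construct a scalar convex or quasiconvex function from an operator. In Proposition 3 the unknown is instead a denominator attached to the points of a relation between two vector spaces. The sets $P(x)$ need not be ordered, and the condition bounds the gain of cycles rather than excluding them.

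Finally, for epigraphs of vector-valued maps, Proposition 1(b) with the two factors exchanged is natural quasiconvexity; see [10]. Ararat, Bilir and Mastrogiacomo [3] used the Debreu–Koopmans theory of decomposable sums [4] to show that naturally quasiconvex conditional risk measures are convex, under locality, semicontinuity and nonconstancy assumptions. Proposition 6 is a counterpart of their result for closed relations, and requires no order structure.
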